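# Polynomial-Time Ranking Outside a Rank-Differentiable Probability Space: Tight Exponents under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a polynomial-time ranking method can approach the Bayes risk of the weighted pairwise disagreement loss (WPDL). Given $n$ independent labelings of a list of $m$ objects, exhaustive search has normalized excess risk $O(n^{-1/2})$. For multi-level ratings, let $\tau$ be the total variation distance to a rank-differentiable probability space (RDPS) in which every pair of objects is comparable. We give a polynomial-time method that does not know $\tau$ and has excess risk $O(\tau(\log\log n)^3/\log n+n^{-1/2})$. For preference graphs, the same procedure attains $(\log n)^{-1/2+o(1)}$.

Assuming the randomized Exponential Time Hypothesis, we prove that neither exponent of $\log n$ can be improved when $(\log n)^2\le m\le n$. For ratings, this holds for every non-additive weight function. Under the same hypothesis, the exponent 1 is also optimal for i.i.d. objects with unit weights, in the limit of many rating levels and features.

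## 1 Introduction

Search engines and recommender systems learn to order objects from human judgments. These usually take the form of multi-level ratings, and sometimes of directed acyclic graphs (DAGs) of preferences. In both cases a natural true loss is WPDL, which charges a penalty for each misordered pair.

Duchi, Mackey and Jordan [9] showed that common pairwise surrogate losses are inconsistent with WPDL. Calauzènes, Usunier and Gallinari [5] extended this to all convex losses on score vectors. Lan, Guo, Cheng and Liu [16] gave two reasons for optimism. First, pairwise methods become consistent in an RDPS. Second, the counterexample of [9] uses DAGs that no ratings induce.

These arguments leave two questions. Real data will not satisfy RDPS exactly, so what does a violation of size $\tau$ cost? And are ratings really easier than DAGs? Without a limit on computation neither question has content, because minimizing the empirical WPDL is always consistent. NP-hardness does not answer them either. It holds for DAGs and for three-level ratings alike [7], and it does not say how close an efficient method can get.

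We answer both questions by determining the exponent of the best worst-case rate of polynomial-time methods, whether or not they use a surrogate loss. The table summarizes the results. In its last column $\delta>0$ is arbitrary and the randomized Exponential Time Hypothesis is assumed. The first two lower bounds are for list lengths $(\log n)^2\le m\le n$.

| Setting | Attained in polynomial time | Not attainable in polynomial time |
|---|---|---|
| Ratings within distance $\tau$ of RDPS | $\tau\frac{(\log\log n)^3}{\log n}+n^{-1/2}$ | $\tau(\log n)^{-1-\delta}$, for non-additive weights |
| DAGs | $\frac{(\log\log n)^{3/2}}{(\log n)^{1/2}}$ | $(\log n)^{-1/2-\delta}$ |
| I.i.d. objects, unit weights, Lipschitz rating probabilities | $\frac{(\log\log n)^3}{\log n}$ | $(\log n)^{-1-\delta}$, with $K(\delta)$ levels and features |

The upper bounds come from one procedure whose error is governed by the leading singular values of the preference matrix. RDPS and the monotonicity of the weights both make these singular values small. For i.i.d. objects the matrix has constant rank, and the lower bound needs a self-similar construction of a long order with large margins.

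Section 2 fixes the setting. Section 3 states and proves the results. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 Preliminaries of Polynomial-Time Consistency

As in [9, 16], we condition on a list of objects $1,\dots,m$. A label specifies a penalty $a_{ij}\in[0,1]$ for ranking $i$ below $j$.

- In the *DAG setting*, the pairs with $a_{ij}>0$ form an arbitrary acyclic graph.
- In the *rating setting*, the label is $\mathbf r\in\{0,\dots,K-1\}^m$, and $a_{ij}=D(r_i,r_j)1_{\{r_i>r_j\}}$.

The weight function $D$ is fixed, rational and at most 1. It satisfies the conditions of [16]: it is symmetric, it is positive on distinct levels, and $D(a,c)\ge\max\{D(a,b),D(b,c)\}$ for $a<b<c$. Hence
$$\Lambda(a,b)=\operatorname{sgn}(a-b)D(a,b)$$
is non-decreasing in $a$ and non-increasing in $b$.

We call $D$ *additive* if $D(a,c)=D(a,b)+D(b,c)$ for all $a<b<c$. Unit weights $D\equiv1$ are non-additive for $K\ge3$.

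Let $P$ be the law of the label, and let $A_{ij}=E[a_{ij}-a_{ji}]$. Breaking ties never increases WPDL, so we consider orderings $\sigma$. Define the *gain*
$$G_A(\sigma)=\sum_{i\text{ precedes }j}A_{ij},\qquad G_A^*=\max_\sigma G_A(\sigma).$$
The expected WPDL is a constant minus $G_A(\sigma)/2$. After division by $m^2$, the *excess risk* is therefore
$$\mathcal E(\sigma)=\frac{G_A^*-G_A(\sigma)}{2m^2}.$$

**Definition 1.** *A law $P_0$ on ratings is an RDPS if the objects can be numbered so that $P_0(\mathbf r)\ge P_0(\mathbf r')$ whenever $i<j$, $r_i>r_j$, and $\mathbf r'$ is $\mathbf r$ with entries $i,j$ exchanged. We write $\tau(P)$ for the least total variation distance from $P$ to an RDPS.*

This is the dual-ratings inequality of [16], in non-strict form and for every pair. The definition in [16] imposes no inequality on objects tied in the underlying preference. Its spaces satisfy Definition 1 when such objects are exchangeable.

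**Definition 2.** *A polynomial-time learner is a randomized algorithm that receives $n$ independent labels from $P$ and outputs an ordering in time polynomial in $n$ and $m$.*

For any skew-symmetric $\hat A$,
$$|G_A(\sigma)-G_{\hat A}(\sigma)|\le \tfrac m2\|\hat A-A\|_F.\tag{1}$$
The empirical mean $\hat A$ satisfies $E\|\hat A-A\|_F\le m/\sqrt n$. So exhaustive search has expected excess risk $O(n^{-1/2})$. If $D$ is additive, this search reduces to sorting by the empirical means of $\Lambda(r_i,0)$.

We also use objects with *masses* $w_i$, for which the gain is $\sum_{i\text{ precedes }j}w_iw_jA_{ij}$. The following standard observation shows that an integer mass can be replaced by that many copies without changing the optimal gain.

**Lemma 1.** *Suppose $A_{ij}$ depends only on the classes of $i$ and $j$ in some partition. Given an ordering, independently pick a random member of each class, with probability proportional to mass. Order the classes as blocks according to these members. The expected gain is unchanged.*

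*Proof.* By skew-symmetry, $A$ vanishes inside a class. One block precedes another with probability equal to the weighted fraction of their pairs that were in that order. $\square$

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$. We use the following standard consequence of sparsification [12], quasi-linear PCPs [8] and the linear-size reductions of [18]; see also [10].

**Fact 1.** *Assume rETH. There are constants $\Delta$ and $\gamma>0$ such that, for every $\delta'>0$, no bounded-error algorithm running in time $2^{O(N^{1-\delta'})}$ estimates the maximum cut of $N$-vertex graphs of degree at most $\Delta$ to within $\gamma N$. The same holds for the minimum vertex cover.*

Logarithms are to base 2. Matrix square roots, concave maximization and sampling with rational probabilities can be carried out to any inverse-polynomial accuracy in polynomial time. We suppress these numerical errors.

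## 3 Main Results

### 3.1 A Spectral Ranking Procedure

Write $\|M\|_{(k)}$ for the sum of the $k$ largest singular values of $M$. This is a norm, the Ky Fan norm. It is at most the nuclear norm $\|M\|_*$, at most $k\|M\|_{\rm op}$, and at most $\sqrt k\|M\|_F$. Write $\|M\|_{\max}$ for the largest absolute entry, and $|M|=(M^\top M)^{1/2}$.

Our procedure can use a rough grouping of the objects, given by integers $g_1,\dots,g_m$. An ordering is *admissible* if $i$ precedes $j$ whenever $g_j\ge g_i+2$. The *band* $M^g$ is obtained from $M$ by setting to zero the entries with $|g_i-g_j|\ge2$. Note that $G_A-G_{A^g}$ is constant on admissible orderings. When $g\equiv0$, every ordering is admissible.

**Theorem 1.** *Given a skew-symmetric $\hat A$, a grouping $g$ and an integer $k\ge2$, a randomized algorithm returns an ordering $\sigma$ in time $(6k+1)^k$ times a polynomial in $k$ and the input size. For every skew-symmetric $A$ that has an admissible optimal ordering,*
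$$G_A^*-E\,G_A(\sigma)\le C\Big(\frac{m\log k}{k}\|A^g\|_{(k)}+\frac{m^2}{k}\|A^g\|_{\max}+m\|\hat A-A\|_F\Big),$$
*where $C$ is an absolute constant.*

*Proof.* (1) *From orderings to slots.* An *assignment* gives each object $i$ an integer slot $y_i\in(g_ik,(g_i+2)k]$. Sorting by increasing slot gives an admissible ordering, however ties are broken. For a skew-symmetric band matrix $Z$, put $V_Z(y)=\sum_{y_i<y_j}Z_{ij}$.

Let $\sigma^*$ be admissible and optimal. Let $s(i)$ be the largest group number among $i$ and its predecessors. Then $s$ is non-decreasing along $\sigma^*$, and $s(i)\in\{g_i,g_i+1\}$.

Cut the objects with $s(i)=s$ into $k$ consecutive parts of nearly equal size, and give these parts the slots $sk+1,\dots,sk+k$. In this assignment $y^*$, each object shares its slot with at most $m/k$ others. Hence
$$V_{A^g}(y^*)\ge G_{A^g}(\sigma^*)-\frac{m^2}{k}\|A^g\|_{\max}.\tag{2}$$

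(2) *A quadratic form.* Let $q=6k+1$. Let $T$ be the skew-symmetric circulant matrix on $\mathbb Z_q$ with $T_{l,l'}=1$ for $l'-l\in\{1,\dots,3k\}$. Identify an assignment with the vector $\sum_ie_i\otimes e_{y_i\bmod q}$. The slots of a pair in the band differ by less than $3k$, so
$$V_Z(y)=\tfrac12\,y^\top(Z\otimes T)\,y.$$
We use this formula to define $V_Z(Y)$ for all skew-symmetric $Z$ and all $Y$ in the convex hull of the assignments. This hull is a product of $m$ simplices.

The eigenvalue of $T$ at frequency 0 vanishes. Summing a geometric series shows that the one at frequency $j\ne0$ has modulus at most $2/\sin(\pi j/q)\le q/\min(j,q-j)$. Since $|T|$ is circulant, all its diagonal entries equal
$$t=\operatorname{tr}|T|/q=O(\log k).$$

(3) *Removing the small singular values.* Let $Z=\hat A^g$, and let $\lambda$ be its $k$-th singular value, with $\lambda=0$ if $k>m$. Obtain $Z_1$ by replacing each singular value $s$ of $Z$ with $(s-\lambda)_+$. This is $Z$ times a function of $|Z|$, which commutes with $Z$, so $Z_1$ is skew-symmetric.

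With $Z_2=Z-Z_1$, we have $\|Z_2\|_{\rm op}\le\lambda$ and $\|Z_1\|_*+k\lambda=\|Z\|_{(k)}$. The matrix $Z_2\otimes T$ is symmetric, and its absolute value is $|Z_2|\otimes|T|\preceq\lambda I\otimes|T|$. So every assignment satisfies
$$|V_{Z_2}(y)|\le\lambda mt/2.\tag{3}$$

(4) *Guessing the slots of a sample.* Put $H=\frac12|Z_1|\otimes|T|$. Draw $i_1,\dots,i_k$ independently and uniformly from the objects. For each of the $q^k$ tuples $(l_1,\dots,l_k)$, set
$$\hat Y=\frac mk\sum_{s=1}^ke_{i_s}\otimes e_{l_s},\qquad \Phi(Y)=V_{Z_1}(Y)-(Y-\hat Y)^\top H(Y-\hat Y).$$
Since $H\succeq\frac12Z_1\otimes T$, the function $\Phi$ is concave. Since $H\succeq0$, we have $\Phi\le V_{Z_1}$. Maximize each $\Phi$ over the product of simplices, and keep the maximizer $Y$ with the largest $V_{Z_1}(Y)$.

One tuple has $l_s=y^*_{i_s}\bmod q$ for all $s$. For this tuple, $\hat Y$ is an average of $k$ independent vectors with mean $y^*$. Therefore
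$$E\,(y^*-\hat Y)^\top H(y^*-\hat Y)\le\frac mk\sum_i\tfrac12|Z_1|_{ii}\,t=\frac{mt}{2k}\|Z_1\|_*.$$
It follows that $E\,V_{Z_1}(Y)\ge V_{Z_1}(y^*)-\frac{mt}{2k}\|Z_1\|_*$.

(5) *Rounding.* The diagonal of $Z_1$ is zero, so $V_{Z_1}$ is affine on each simplex separately. Move the $m$ components of $Y$ to vertices one at a time, without decreasing $V_{Z_1}$. By (3), the resulting assignment $y$ satisfies
$$E\,V_Z(y)\ge V_Z(y^*)-\frac{mt}{k}\|Z\|_{(k)}.$$

Sort by slot. Inside each slot, use a fixed order or its reverse, whichever has non-negative gain under $Z$. The resulting ordering $\sigma$ is admissible and has $G_Z(\sigma)\ge V_Z(y)$.

Finally, $\|Z\|_{(k)}\le\|A^g\|_{(k)}+\sqrt k\|\hat A-A\|_F$ and $t/\sqrt k=O(1)$. Combining these bounds with (2) and with (1), which holds for $V$ as well, proves the theorem. $\square$

### 3.2 Attainable Rates

To apply Theorem 1 we need bounds on the Ky Fan norm. Call a matrix *monotone* if its rows and columns can be permuted so that it is non-increasing down each column and non-decreasing along each row. For every $\mathbf r$, the matrix $\Lambda_{\mathbf r}=(\Lambda(r_i,r_j))_{ij}$ is monotone. In the rating setting, $A=E\Lambda_{\mathbf r}$.

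**Lemma 2.** *For every monotone $m\times m$ matrix $M$, every grouping $g$ and every $k\ge2$,*
$$\|M^g\|_{(k)}=O(\|M\|_{\max}\,m\log k).$$

*Proof.* First consider a monotone 0/1 matrix with $s$ rows and columns in total. These can be merged into one sequence so that an entry is 1 exactly when its row precedes its column.

Halve the sequence recursively to depth $\lceil\log k\rceil$. Halving an interval of length $s'$ separates an all-ones rectangle, whose nuclear norm is at most $s'/2$. So each depth contributes at most $s/2$.

What remains is block diagonal, and each block has at most $\lceil s/k\rceil$ rows and columns in total. A nonzero block requires $s>k$, and then has operator norm at most $\frac12\lceil s/k\rceil\le s/k$. Thus the 0/1 matrix has Ky Fan norm $O(s\log k)$.

A monotone matrix with entries in $[-b,b]$ equals $-b\mathbf 1\mathbf 1^\top$ plus the integral, over thresholds in $[-b,b]$, of monotone 0/1 matrices. Its norm is therefore $O(bs\log k)$.

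The band $M^g$ is a sum of monotone submatrices, one for each ordered pair of equal or adjacent groups. Their values of $s$ sum to at most $6m$. $\square$

The next lemma shows that, near an RDPS, expected ratings determine the optimal ordering up to a resolution proportional to $\tau$. It makes the exchange argument of [16] quantitative. Let $c=\min_{a\ne b}D(a,b)/(K-1)$.

**Lemma 3.** *Let $P_0$ be an RDPS with matrix $A^0$ and expected ratings $z^0_i$.*

*(a) $A^0$ is monotone, and $c(z^0_i-z^0_j)\le A^0_{ij}\le z^0_i-z^0_j$ whenever $z_i^0\ge z_j^0$.*

*(b) If $P$ is within total variation distance $\tau$ of $P_0$, every optimal ordering for $P$ puts $i$ before $j$ whenever $z_i^0-z_j^0>4\tau/c$.*

*Proof.* (a) Number the objects as in Definition 1 and fix $i<j$. For $\mathbf r$ with $r_i>r_j$, put $\pi(\mathbf r)=P_0(\mathbf r)-P_0(\mathbf r')\ge0$. Summing over these $\mathbf r$, we have for $l\ne i,j$
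$$z^0_i-z^0_j=\sum(r_i-r_j)\pi(\mathbf r),\qquad A^0_{ij}=\sum D(r_i,r_j)\pi(\mathbf r),$$
$$A^0_{il}-A^0_{jl}=\sum[\Lambda(r_i,r_l)-\Lambda(r_j,r_l)]\pi(\mathbf r)\ge0.$$
The first two identities give the inequalities. The third, together with $A^0_{ij}\ge0$ and skew-symmetry, gives monotonicity.

(b) In an optimal ordering, choose $j$ before $i$ to maximize $d=z^0_i-z^0_j$, and suppose $d>4\tau/c$. By maximality, each $l$ placed between them has $z^0_j\le z^0_l\le z^0_i$.

Exchanging $i$ and $j$ changes the gain by $2A_{ij}+2\sum_l(A_{il}+A_{lj})$. Since $\|A-A^0\|_{\max}\le2\tau$, part (a) shows that $A_{ij}$ and each $A_{il}+A_{lj}$ are at least $cd-4\tau>0$. This contradicts optimality. $\square$

**Theorem 2.** *There are polynomial-time learners with the following guarantees, for all $m$, all $n\ge16$ and all $P$.*

*(a) In the rating setting, with $C$ depending only on $K$ and $D$,*
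$$E\,\mathcal E(\sigma)\le C\Big(\tau(P)\frac{(\log\log n)^3}{\log n}+\frac1{\sqrt n}\Big).$$

*(b) In the DAG setting, $E\,\mathcal E(\sigma)\le C(\log\log n)^{3/2}/\sqrt{\log n}$, with $C$ absolute.*

*Proof.* Take $k=\lceil\log(nm)/\log\log(nm)\rceil$, so that $(6k+1)^k=(nm)^{O(1)}$. Let $\hat A$ be the empirical matrix. Part (b) follows from Theorem 1 with $g\equiv0$, since $\|A\|_{(k)}\le m\sqrt k$.

For (a), let $P_0$ be a nearest RDPS and write $\tau=\tau(P)$. Let $z$ and $\hat z$ be the expected and empirical mean ratings. Put
$$\zeta=\|\hat z-z\|_\infty+K\tau\ge\|\hat z-z^0\|_\infty,\qquad w_0=4\tau/c+2\zeta.$$

The learner tries every width $w=2^j/n\le8/c+8K$, for $j=0,1,\dots$. For each width it applies Theorem 1 with $g_i=\lfloor-\hat z_i/w\rfloor$. It returns the ordering with the largest empirical gain.

One of these widths lies in $[w_0,2w_0+1/n]$. Fix it.

- If $g_j\ge g_i+2$, then $z_i^0-z_j^0>w-2\zeta\ge4\tau/c$. So optimal orderings are admissible by Lemma 3(b).
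- If $|g_i-g_j|\le1$, then $|A^0_{ij}|\le2w+2\zeta\le3w$ by Lemma 3(a). So $\|A^g\|_{\max}\le4w$.

Clipping the entries of $A^0$ to $[-3w,3w]$ preserves both its band and its monotonicity. Moreover,
$$A^g=(A^0)^g+\sum_{\mathbf r}\big(P(\mathbf r)-P_0(\mathbf r)\big)\Lambda_{\mathbf r}^g.$$
Applying Lemma 2 to each term gives $\|A^g\|_{(k)}=O((w+\tau)m\log k)=O(wm\log k)$.

By Theorem 1 and (1), the expected excess risk given the sample is
$$O\Big(\frac{\log^2k}{k}\big(\tau+\|\hat z-z\|_\infty+1/n\big)+\frac{\|\hat A-A\|_F}{m}\Big).\tag{4}$$
Hoeffding's inequality gives $E\|\hat z-z\|_\infty=O(\sqrt{\log(2m)/n})$. Also $\log^2k/k=O((\log\log nm)^3/\log nm)$. Taking expectations in (4) proves (a). $\square$

The proof of (4) uses only that $\hat A$ is skew-symmetric and $\hat z\in[0,K-1]^m$. So it also applies to an unseen list, with these estimates supplied by any regression method.

### 3.3 Optimality of the Exponents

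Both lower bounds start by encoding a bilinear problem as a ranking problem.

**Lemma 4.** *Let $M$ have entries in $[-1,1]$, and $s$ rows and columns in total. Create an object $X_u$ of mass 1 for each column, an object $Y_v$ of mass 1 for each row, and anchors $O_1,O_2,O_3$ of mass $W=4s$ each. Define a skew-symmetric $A$ by*
$$A(O_l,O_{l'})=1\ \ (l<l'),\qquad A(O_l,X_u)=(-1)^l=-A(O_l,Y_v),\qquad A(Y_v,X_u)=M_{vu},$$
*with zeros among the $X$'s and among the $Y$'s. Then*
$$G^*_A=G_0+2\max_{\xi,\xi'}\ \xi'^\top M\xi,$$
*where $\xi,\xi'$ range over 0/1 vectors and $G_0$ is computable in polynomial time.*

*Proof.* Misordering the anchors loses at least $2W^2$. All other terms together have absolute value at most $3Ws+s^2/4<W^2$. So an optimal ordering has the anchors in order.

Against the anchors, an $X$ does best after 0 or 2 of them, and a $Y$ does best after 1 or 3. Any other place loses $2W$, while moving one object changes its remaining terms by at most $2s$. So only these places are used.

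Then $Y_v$ precedes $X_u$ exactly when $Y_v$ follows one anchor and $X_u$ follows two. Let $\xi'_v$ and $\xi_u$ indicate these events. The pair contributes $M_{vu}(2\xi'_v\xi_u-1)$, and the sum of all other terms is fixed. $\square$

Non-additive weights allow ratings to express a preference between two sets while remaining neutral on all other pairs.

**Lemma 5.** *Suppose $D$ is not additive. There is a rational $c_0>0$ such that, for all disjoint sets $U,V$ of objects, some efficiently samplable law on ratings has matrix $c_0(\mathbf 1_U\mathbf 1_V^\top-\mathbf 1_V\mathbf 1_U^\top)$.*

*Proof.* Give a rating $\rho_1$ to all of $U$, a rating $\rho_2$ to all of $V$, and a rating $\rho_3$ to the rest. The resulting matrix is described by the vector
$$\big(\Lambda(\rho_1,\rho_2),\ \Lambda(\rho_2,\rho_3),\ \Lambda(\rho_3,\rho_1)\big).$$

Two-level ratings give positive multiples of $\pm(1,0,-1)$ and $\pm(1,-1,0)$. These span the plane of coordinate sum zero. A non-additive triple of levels, used in decreasing and in increasing order, gives two vectors whose coordinate sums are nonzero and opposite.

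Hence the origin is interior to the convex hull of these rational vectors. Some $(c_0,0,0)$ is therefore a rational convex combination of them. $\square$

**Theorem 3.** *Assume rETH and let $\delta>0$. Let $m(n)$ be an integer in $[(\log n)^2,n]$ and $\tau(n)$ a rational in $(0,1]$, both computable in time polynomial in $n$. Consider lists of $m(n)$ objects.*

*(a) If $D$ is not additive, no polynomial-time learner has expected excess risk $O(\tau(n)(\log n)^{-1-\delta})$ uniformly over rating laws with $\tau(P)\le\tau(n)$.*

*(b) No polynomial-time learner has expected excess risk $O((\log n)^{-1/2-\delta})$ uniformly over DAG laws.*

*Proof.* Take a graph with $N$ vertices and degree at most $\Delta$. Let $B$ be its signed edge-vertex incidence matrix. For a 0/1 vector $\xi$, the vector $B\xi$ has entries $\pm1$ on the cut edges and 0 elsewhere.

Choose $\delta'\in(0,1/2)$ with $(1-\delta')(1+\delta)>1$, and put $n=2^{\lceil N^{1-\delta'}\rceil}$ and $m=m(n)$. We show that a learner as in (a) or (b) estimates the maximum cut to within $\gamma N$ in time polynomial in $n$. This contradicts Fact 1.

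In both parts we build an instance of Lemma 4 with total mass $W_0=O(N)$. For large $N$ we have $m\ge N^{2-2\delta'}\ge W_0$. Replace each unit of mass by $b=\lfloor m/W_0\rfloor$ copies, and pad to $m$ objects with zero rows and columns. Call the resulting matrix $\tilde A$. By Lemma 1, $G^*_{\tilde A}=b^2G^*_A$.

Suppose we can sample labels whose matrix is $\kappa\tilde A$, and we run the learner on them. We can compute $G_{\tilde A}(\sigma)$ for its output $\sigma$, and
$$0\le G^*_A-b^{-2}G_{\tilde A}(\sigma)=\frac{2m^2}{\kappa b^2}\mathcal E(\sigma)=O\big(N^2\mathcal E(\sigma)/\kappa\big).\tag{5}$$

(a) Let $M$ consist of the rows of $B$ and of $-B$. Then $\max\xi'^\top M\xi=\max_\xi\|B\xi\|_1$ is the maximum cut.

The matrix $\tilde A$ is a sum of eleven matrices $E[fh^\top-hf^\top]$, where $f,h\in\{0,\pm1\}^m$ are random vectors with disjoint supports. Nine of them are deterministic and account for the pairs that involve anchors.

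For the other two, draw independent uniform signs $s_u$. Let $v^+$ and $v^-$ be the columns in which row $v$ of $M$ has $+1$ and $-1$. Take $h(X_u)=s_u$. Take $f(Y_v)=s_{v^+}$ in one term and $f(Y_v)=-s_{v^-}$ in the other. Copies receive equal values, and all other entries are zero.

Splitting $f$ and $h$ by sign writes $fh^\top-hf^\top$ as a sum of four matrices of the form $\mathbf 1_U\mathbf 1_V^\top-\mathbf 1_V\mathbf 1_U^\top$. Choosing one of the 44 terms uniformly and applying Lemma 5 gives a rating law with matrix $c_0\tilde A/44$.

Use this law with probability $\tau(n)$, and otherwise output the all-zero rating. A point mass at that rating is an RDPS. Hence $\tau(P)\le\tau(n)$ and $\kappa=c_0\tau(n)/44$.

The expectation of (5) is now $O(N^{2-(1-\delta')(1+\delta)})=o(N)$. By Markov's inequality, we obtain the maximum cut to within $\gamma N$ with probability $1-o(1)$.

(b) Fix a small constant $\epsilon>0$. Let $\Gamma$ be a uniformly random sign matrix with $R=\lceil\Delta N/\epsilon^2\rceil$ rows and one column per edge.

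Let $\mu(t)$ be the expected absolute value of a sum of $t$ independent signs. It is non-decreasing, and $\mu(t)=\sqrt{2t/\pi}+O(1)$. For fixed $\xi$, the variable $\|\Gamma B\xi\|_1/R$ has mean $\mu(\operatorname{cut}(\xi))$.

This variable depends on at most $R\Delta N/2$ signs, each of which changes it by at most $2/R$. By McDiarmid's inequality, it deviates from its mean by more than $\epsilon\sqrt N$ with probability at most $2e^{-\epsilon^2R/\Delta}\le2e^{-N}$. A union bound over $\xi$ gives, with probability $1-o(1)$,
$$\Big|\frac1R\max_\xi\|\Gamma B\xi\|_1-\mu(\text{maximum cut})\Big|\le\epsilon\sqrt N.\tag{6}$$

Let $M$ consist of the rows of $\Gamma B/\Delta$ and of $-\Gamma B/\Delta$. Its entries lie in $[-1,1]$, and $\max\xi'^\top M\xi=\max_\xi\|\Gamma B\xi\|_1/\Delta$.

The positive entries of $\tilde A$ above the diagonal form a DAG, and so do those below it. Choosing each of these DAGs with probability one half gives $\kappa=1/2$.

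The expectation of (5) is $O(N^{2-(1-\delta')(1/2+\delta)})=o(N^{3/2})$. By (6), with probability $1-o(1)$ we obtain the square root of the maximum cut to within $O(\epsilon\sqrt N)$. This gives the maximum cut to within $O(\epsilon N)$, which is less than $\gamma N$ for small $\epsilon$. $\square$

### 3.4 Independent Ratings

The hard spaces above have long lists and dependent ratings. We now show that neither is needed.

Following [6], let the objects be i.i.d. pairs $(x,r)$ with $x\in[0,1]^d$, and let $\eta(x)$ be the conditional law of $r$. Let $\mathcal P(K,d)$ be the class of laws with $\|\eta(x)-\eta(x')\|_1\le\|x-x'\|_1$ on the support of $x$.

Take $D\equiv1$ and lists of two objects, and charge one half for a tie in the scores. Viewing $\Lambda$ as a $K\times K$ matrix, the risk of a scoring function $f$ is
$$\begin{aligned}R(f)&=P\big(r>r',f(x)<f(x')\big)+\tfrac12P\big(r>r',f(x)=f(x')\big)\\&=\text{const}-\tfrac12E\big[\eta(x)^\top\Lambda\,\eta(x')\,1_{\{f(x)>f(x')\}}\big].\end{aligned}$$

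A learner receives $n$ labeled objects and reads their features digit by digit. Its output is compared with $\inf_fR(f)$. It is polynomial-time if both training and the evaluation of $f$ take time polynomial in $n$.

Preference matrices now have rank at most $K$. We call a family of matrices *simple* if their entries can be written as $\langle\varphi_i,\psi_j\rangle$, where the vectors are rational, computable in polynomial time, and of bounded dimension and bounded entries. Sums and entrywise products of simple families are simple.

A linear score orders $N$ objects with margin only $1/N$. The next lemma does much better in bounded dimension.

**Lemma 6.** *For every $\epsilon>0$ there is a simple family of skew-symmetric $N\times N$ matrices $Q$ such that, for large $N$, $N^{-\epsilon}\le Q(u,v)\le1$ whenever $u<v$.*

*Proof.* Fix an integer $b$ with $\log100/\log b<\epsilon$. On $\mathbb R^b$, let $\omega$ be the bilinear form with $\omega(e_i,e_j)=\operatorname{sgn}(j-i)$. Then $|\omega(h,h')|\le\|h\|_1\|h'\|_1$.

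For words over $\{1,\dots,b\}$, define a vector $h$ and a number $z$. Both are zero for the empty word. For a letter $i$ followed by a word $u$, set
$$h_{iu}=e_i+\tfrac1{10}h_u,\qquad z_{iu}=\tfrac1{100}z_u+\tfrac1{10}\omega(e_i,h_u).$$
By induction, $\|h_u\|_1\le10/9$ and $|z_u|\le1/8$. Put
$$Q(u,v)=\tfrac12\big(z_u-z_v+\omega(h_u,h_v)\big).$$

Then $|Q|\le1$. When the first letters agree, the cross terms cancel and $Q(iu,iv)=Q(u,v)/100$. When $i<j$,
$$2Q(iu,jv)\ge1-\tfrac29-\tfrac1{81}-\tfrac14>\tfrac12.$$

Use $N$ words of length $L=\lceil\log_bN\rceil$, in lexicographic order. For large $N$, all margins are at least $100^{-(L-1)}/4\ge N^{-\epsilon}$. $\square$

We use this order to hold vertex gadgets in place. Each edge will be an object with two equally good positions, one in the gadget of each endpoint.

**Lemma 7.** *Fix $\epsilon\in(0,1/3)$. Given a graph with a large number $N$ of vertices, degree at most $\Delta$ and minimum vertex cover size $\mathrm{vc}$, one can construct in polynomial time objects of total mass $O(N)$, a simple skew-symmetric matrix $A$, and numbers $G_0$ and $\kappa=\Omega(N^{-9\epsilon})$ such that*
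$$G^*_A=G_0-\kappa\cdot\mathrm{vc}.$$

*Proof.* (1) *Construction.* Properly color the graph with colors $0,\dots,\Delta$. Rename vertex $j$, of color $l$, as $2lN+j$. Fill the unused numbers up to $(2\Delta+1)N$ with isolated vertices. Now every edge $\{p,q\}$ with $p<q$ has $q-p>N$.

Apply Lemma 6, with exponent $\epsilon/2$, to the multiples of $1/4$ in $[0,(2\Delta+1)N+1]$. This gives $Q$ whose margins are at least some rational $\theta_1\in[N^{-\epsilon},1/2]$. Put $\theta=\theta_1^3$ and $\beta=\theta^2/(3\Delta)$. Note that $\theta N>1$.

Each vertex $u$ gives two *chain objects* $a_u,b_u$ of mass 1. Both have *level* $u$. Their *locations* are $u-\frac14$ and $u+\frac14$ respectively. For a chain object $h$, write $u_h$ for its level and $t_h$ for its location. Let $\chi_h$ be 0 for the $a$'s and 1 for the $b$'s. Define
$$A(h,h')=Q(u_h,u_{h'})+\beta\theta(\chi_h-\chi_{h'}).$$
Thus $A(b_u,a_u)=\beta\theta$, and $A(h,h')\ge\theta$ when $u_h<u_{h'}$.

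Each edge $e=\{p,q\}$ with $p<q$ gives an object of mass $\beta$. Set $A(e,e')=0$ and
$$A(h,e)=Q(t_h,p)\,Q(t_h,q)\,\big[(1-\nu)Q(u_h,s-\tfrac12)+\nu\, Q(u_h,s+\tfrac12)\big].$$
The integer $s\in(p,q)$ and the rational $\nu\in[0,1]$ are chosen so that $A(h,e)$ sums to zero over $J=\{h:p<t_h<q\}$.

Such a choice exists. If the bracket is replaced by $Q(u_h,p+\frac12)$, then $b_p$ contributes at least $-1$, and each of the more than $N$ other members of $J$ contributes at least $\theta$. So the sum is positive. With $Q(u_h,q-\frac12)$ it is likewise negative. Interpolate between two consecutive half-integers at which the sign changes.

The matrix $A$ is simple, since each of its four blocks is.

(2) *The contribution of one edge.* Fix $e=\{p,q\}$. We have $A(h,e)\ge\theta$ for $t_h<p$, and $A(h,e)\le-\theta$ for $t_h>q$. Inside $J$, the entry is at most $-\theta$ at levels below $s$ and at least $\theta$ at levels above $s$. The two entries at level $s$ have the same sign.

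Hence $J$ splits into $J_-\ni b_p$ and $J_+\ni a_q$. The entries are non-positive on $J_-$ and non-negative on $J_+$, and every level in $J_-$ is smaller than every level in $J_+$.

Give $h$ the weight $w(h)=|A(h,e)|\le1$. Then $J_-$ and $J_+$ have the same total weight $T$, and $T\ge\theta(q-p-1)\ge\theta N$.

Consider any ordering. Let $I$ count the pairs of chain objects in which the larger level comes first. Let $U=\{u:a_u\text{ precedes }b_u\}$. Let $S$ be the set of chain objects preceding $e$, and put
$$F_e=\sum_{h\in S}A(h,e)-\sum_{t_h<p}A(h,e).$$
We claim that
$$F_e\le\frac{3I}{\theta N}-\theta\,1_{\{p,q\notin U\}}.\tag{7}$$

Let $x=w(J_-\setminus S)$ and $y=w(J_+\cap S)$. Then $x,y\le T$ and $xy\le I$, and
$$F_e=x+y-T-w(\{t_h<p\}\setminus S)-w(\{t_h>q\}\cap S).$$

If $x,y\le T/3$, then $F_e\le-T/3\le-\theta$ and (7) holds. Otherwise,
$$x+y-T\le\min(x,y)\le3I/T,$$
which proves (7) when $p$ or $q$ is in $U$.

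Suppose neither is. If $a_p\notin S$ or $b_q\in S$, one of the last two terms of $F_e$ supplies the extra $-\theta$. In the remaining case $a_p\in S$ and $b_q\notin S$, which forces $b_p\in S$ and $a_q\notin S$. Then $x,y\le T-\theta$, so $x+y-T\le\min(x,y)-\theta$. This proves (7).

(3) *The optimal gain.* Pairs of chain objects contribute at most a constant minus $2\theta I+2\beta\theta|U|$, with equality when $I=0$. Edge $e$ contributes a constant plus $2\beta F_e$. Let $G_0$ be the sum of these explicit constants.

There are at most $\Delta N$ edges. So the terms in (7) that involve $I$ add at most $6\beta\Delta I/\theta=2\theta I$ to the gain. Therefore the gain is at most
$$G_0-2\beta\theta\big(|U|+\#\{\text{edges not covered by }U\}\big)\le G_0-2\beta\theta\cdot\mathrm{vc}.$$

For equality, take $I=0$ and let $U$ be a minimum cover. Put each edge between $a_u$ and $b_u$ for an endpoint $u\in U$. This makes every $F_e$ zero. So the lemma holds with $\kappa=2\beta\theta$. $\square$

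**Theorem 4.** *(a) For all fixed $K$ and $d$, some learner has expected excess risk $O(n^{-1/(d+2)})$ on $\mathcal P(K,d)$. Some polynomial-time learner has expected excess risk $O((\log\log n)^3/\log n)$.*

*(b) Assume rETH. For every $\delta>0$ there is a $K$ such that no polynomial-time learner has expected excess risk $O((\log n)^{-1-\delta})$ uniformly over $\mathcal P(K,K)$. This holds even if it is known that $\eta(x)=x$.*

*Proof.* (a) Divide the cube into cells of side $1/J$, where $J=\lceil n^{1/(d+2)}\rceil$. Replacing $\eta$ by its cell averages changes every risk by $O(1/J)$. After this replacement, the argument of Lemma 1 shows that it suffices to order the cells.

The risk of an ordering of the cells is, up to a constant, a quadratic form with bounded coefficients in the joint law of cell and rating. The empirical law has expected $\ell_1$ error $O(\sqrt{KJ^d/n})$. So exhaustive search attains the first rate.

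For the second rate, treat the $n$ sample points as a list. Give them independent ratings, each with the empirical rating law of its cell. The matrix $A$ of this list is known exactly, and Lemma 2 gives $\|A\|_{(k)}=O(n\log k)$.

Apply Theorem 1 with $g\equiv0$ and $k=\lceil\log n/\log\log n\rceil$. Then use Lemma 1 to obtain an ordering of the cells, putting empty cells last. Its expected empirical excess risk is $O(\log^2k/k)$.

(b) Choose $\delta'>0$ and $\epsilon\in(0,1/3)$ with $(1-\delta')(1+\delta)>1+9\epsilon$. Take the instance of Lemma 7. Since $A$ is simple and skew-symmetric, we can write
$$A_{ij}=\langle\varphi_i,\psi_j\rangle-\langle\psi_i,\varphi_j\rangle,$$
with bounded vectors of a dimension $l$ that depends only on $\epsilon$. Let $K=2l+2$.

The matrix $\Lambda=(\operatorname{sgn}(a-b))$ is nonsingular. Indeed, subtracting consecutive rows shows that a null vector $v$ has $v_{a+1}=-v_a$. Since $K$ is even, the first row then forces $v=0$.

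Let $\eta_0$ be the uniform probability vector, and let $v_0$ solve $v_0^\top\Lambda=\mathbf 1^\top$. Then $v_0^\top\Lambda\eta_0=1$. So the $\Lambda$-orthogonal complement of $\{v_0,\eta_0\}$ is nondegenerate of dimension $2l$, and its vectors have coordinate sum zero.

Choose a rational symplectic basis $u_1,v_1,\dots,u_l,v_l$ of this complement. For a small rational constant $c_1>0$, the vectors
$$\eta_i=\eta_0+c_1\sum_{s=1}^l(\varphi_{is}u_s+\psi_{is}v_s)$$
are probability vectors, and $\eta_i^\top\Lambda\eta_j=c_1^2A_{ij}$.

Let $x=\eta_i$ with probability proportional to the mass of $i$, and draw $r$ from $x$. This law belongs to $\mathcal P(K,K)$. Objects with equal features do not affect the optimum, by Lemma 1.

Run the supposed learner with $n=2^{\lceil N^{1-\delta'}\rceil}$ and evaluate its output on all the objects. The total mass is $O(N)$. So the expected gain falls short of $G_A^*$ by
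$$O\big(N^{2-(1-\delta')(1+\delta)}\big)=o(\kappa N).$$
With probability $1-o(1)$, this determines $\mathrm{vc}$ to within $\gamma N$ in time $2^{O(N^{1-\delta'})}$. This contradicts Fact 1. $\square$

## 4 Discussions

### 4.1 Relationships with Previous Work

**Hardness.** Exact optimization is NP-hard for three-level ratings [7], and even for three complete rankings [19]. Lower bounds for approximation schemes from quasi-linear PCPs appear, for example, in [10]. We know of no earlier work that determines the exponents in Theorem 3, or that separates ratings from DAGs in this way.

**Approximation.** Additive approximation schemes for ordering problems go back to Arora, Frieze and Kaplan [2] and to Frieze and Kannan [11]. They reach error $\varepsilon m^2$ with an exponent of order $\varepsilon^{-2}$ in the running time, up to logarithms. Theorem 2(b) is thus essentially known, and Theorem 3(b) shows that this dependence is necessary under rETH.

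For ratings, Theorem 1 and Lemma 2 reduce the exponent to $\tilde O(1/\varepsilon)$, for any number of levels. Near an RDPS, with $D$ fixed, the bound (4) reduces it to $\tilde O(\tau/\varepsilon)$. Multiplicative schemes are known for complete rankings [14] and for top lists [17], with a worse dependence on the accuracy.

**Independent ratings.** Uematsu and Lee [22] give closed forms for the optimal score under conditions on the costs. Theorem 4 concerns unit costs with many levels, where no such conditions are assumed.

**Borrowed techniques.**

- Guessing the solution on a sample is due to [3]. That $1/\varepsilon$ samples suffice for a squared error is familiar from clustering [13].
- The spectrum controls the running time of approximation algorithms in [4].
- Lemma 2 is a form of the logarithmic bound for triangular truncation [15]. Spectral approximation of monotone comparison matrices is used in [21].
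- The incidence-matrix encoding of maximum cut is from [1]. Random norm embeddings are used for hardness in [20].
- The recursion in Lemma 6 composes the standard translations and dilations of a Heisenberg group.

### 4.2 Explanation of the Gap between Ratings and DAGs

Each rating vector produces a monotone matrix. The $j$-th singular value of $A$ is therefore $O(m\log j/j)$ for $j\ge2$, whatever the probability space. DAGs can produce a flat spectrum, and the random matrix in Theorem 3(b) exploits this. So the distinction drawn in [16] is real, and it changes the exponent from $1/2$ to $1$. It does not by itself restore a polynomial rate.

The results also bear on the use of simple methods. Sorting by expected rating minimizes the expectation of the convex pairwise loss $\sum_{i,j}(f_i-f_j-r_i+r_j)^2$. By Lemma 3(a), $z_i\ge z_j$ implies $A_{ij}\ge-2K\tau$, so this ordering has excess risk at most $K\tau$. Under the assumptions of Theorem 3(a), no polynomial-time method improves this worst-case guarantee by a factor $(\log n)^{1+\delta}$.

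The lower bounds are conditional and worst-case, and they match the upper bounds only up to factors $(\log n)^{o(1)}$. For independent ratings with a particular number of levels, such as five, we have not determined the exponent.

## 5 Conclusions

We have measured what it costs an efficient ranking method to leave a rank-differentiable probability space. Assume rETH, non-additive weights, and list lengths between $(\log n)^2$ and $n$. Then a violation of size $\tau$ costs $\tau/\log n$ in the worst case, up to lower-order factors and sampling error. With DAG labels the corresponding rate is $1/\sqrt{\log n}$. With enough levels and features, a logarithmic barrier remains for two independently rated objects, even when the rating probabilities are known.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

[2] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

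[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 1999.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[5] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[7] W. W. Cohen, R. E. Schapire, and Y. Singer. Learning to order things. *Journal of Artificial Intelligence Research*, 1999.

[8] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

[9] J. C. Duchi, L. W. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. In *ICML*, 2010.

[10] D. Fotakis, M. Lampis, and V. Th. Paschos. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. In *STACS*, 2016.

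[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[13] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[14] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

[15] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[16] Y. Lan, J. Guo, X. Cheng, and T.-Y. Liu. Statistical consistency of ranking methods in a rank-differentiable probability space. In *NIPS*, 2012.

[17] C. Mathieu and S. Mauras. How to aggregate top-lists: approximation algorithms via scores and average ranks. In *SODA*, 2020.

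[18] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

[19] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[20] O. Regev and R. Rosen. Lattice problems and norm embeddings. In *STOC*, 2006.

[21] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Transactions on Information Theory*, 2017.

[22] K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2015.
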